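# Limit Theorems for Minimax Integrated Square Error of Multivariate Density Estimators over Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to the accuracy of a central limit theorem, the best distribution of integrated square error that any density estimator can guarantee over a Sobolev ball of known order $s$ and known radius. On the $p$-dimensional torus, for $s>p/4$, this distribution is normal about Pinsker's bound, with an explicit variance smaller than the worst-case variance of Pinsker's estimator. On $\mathbb R^p$, for $p\le3$ and $s>p/2$, the unavoidable fluctuations are of smaller order than those of Pinsker's estimator, and their limit law is not normal. It is the law of a power of the positive part of a normal variable, scaled by the best constant in a Nash inequality. In each case one reweighted kernel estimator attains the bound at every continuity point of the limit law.

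*Key words and phrases:* central limit theorem, integrated square error, minimax quantile, Nash inequality, Pinsker's theorem.

## 1. INTRODUCTION

Suppose $X_1,\dots,X_n$ are independent with density $f$ on $D$, where $D$ is $\mathbb R^p$ or the torus $\mathbb R^p/\mathbb Z^p$. An estimator $f_n$ is any measurable map from the sample to $L^2(D)$. Its integrated square error (ISE) is
$$I_n=\|f_n-f\|^2=\int_D (f_n-f)^2 .$$
Extending work of Bickel and Rosenblatt [4], Hall [12] proved that $I_n-E(I_n)$ is asymptotically normal for kernel estimators of a fixed, twice differentiable density. His theorem includes the bandwidth which minimises mean integrated square error (MISE), and there the fluctuations have order $n^{-(p+8)/2(p+4)}$. It leaves open whether these fluctuations belong to the estimation problem or only to the kernel method. We answer this question for Sobolev classes, by finding the best distribution of ISE attainable by any estimator.

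Write $\hat g(\omega)=\int_D g(x)e^{-i\omega\cdot x}dx$. Let $m$ be $(2\pi)^{-p}$ times Lebesgue measure if $D=\mathbb R^p$, and counting measure on $2\pi\mathbb Z^p$ otherwise. Put $|g|_s^2=\int|\omega|^{2s}|\hat g|^2dm$. Fix $s,L>0$, and let $\mathcal F$ be the class of all densities with $|f|_s^2\le L$. We study
$$\Psi_n(y)=\sup_{f_n}\ \inf_{f\in\mathcal F}P_f(I_n\le y),$$
the largest probability with which an error of at most $y$ can be guaranteed.

Let $c(\omega)=(1-|\omega|^s)_+$ and $\kappa_j=(2\pi)^{-p}\int_{\mathbb R^p} c^j\,d\omega$. Define
$$R_n=\min_{t>0}\Big\{Lt^{2s}+n^{-1}\int c^2(t\omega)\,dm\Big\},$$
and let $h$ be the minimiser. Then $nLh^{2s+p}\to\kappa_1-\kappa_2$. *Pinsker's estimator* is the kernel estimator whose kernel has Fourier transform $c(h\omega)$. Its MISE is at most $R_n$ throughout $\mathcal F$. Pinsker's theorem [17], in its versions for densities [6, 7, 8, 11], states that the minimax MISE is $R_n\{1+o(1)\}$. Our results are the limit theorems which correspond to this first-order statement.

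Put
$$v=4\kappa_3-2\kappa_4,\qquad \sigma_n=v^{1/2}n^{-1}h^{-p/2},\qquad \tau_n=h^{-p}(v/n^2)^{(2s+p)/(4s+p)} .$$
Let $Z$ be standard normal, with distribution function $\Phi$. On the torus, if $s>p/4$, we prove that
$$\Psi_n(R_n+x\sigma_n)\to\Phi(x)\qquad\text{for all }x. \tag{1.1}$$
When $s=2$, $\sigma_n$ has exactly the order found by Hall. On $\mathbb R^p$, if $p\le3$ and $s>p/2$, we prove instead that
$$\Psi_n(R_n+x\tau_n)\to P(Y\le x)\qquad\text{for all }x\ne0, \tag{1.2}$$
where
$$Y=\sup_\phi\{\|\phi\|Z-|\phi|_s^2\}=\frac{4s+p}{p}\Big(\frac{p\,\mathcal N Z_+}{4s+2p}\Big)^{(4s+2p)/(4s+p)},\qquad \mathcal N=\sup_\phi\frac{\|\phi\|}{|\phi|_s^{\,p/(2s+p)}} . \tag{1.3}$$
Both suprema are over densities on $\mathbb R^p$ with $|\phi|_s<\infty$. The second form of $Y$ follows on optimising over dilations of $\phi$. The finite number $\mathcal N$ is the best constant, for densities, in Nash's inequality [15]. It was found for $s=1$ in [5], and $\mathcal N^6=27/(16\pi^2)$ when $s=p=1$. Note that $\tau_n=o(\sigma_n)$. For $p=1$ and $s=2$, the classical order $n^{-9/10}$ is replaced by $n^{-41/45}$.

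The difference between (1.1) and (1.2) comes from the factor $\int f^2$ in Hall's formula for the variance. On $\mathbb R^p$, the densities least favourable for MISE are spread so widely that this factor tends to zero. A more concentrated density produces larger fluctuations, but spends part of $L$ on its overall shape, which is easy to estimate. Formula (1.3) expresses the balance between these two effects.

To our knowledge no lower bound of this accuracy has been given for the distribution of ISE. The limit theorems for loss in [3, 4, 9, 12] concern particular estimators. Minimax quantiles are studied in [14], up to constant factors. Refinements of Pinsker's theorem for the mean in the Gaussian sequence model appear in [1, 2], and the general remainder in [1] corresponds to $\sigma_n(\log n)^{1/2}$, which exceeds the scale of (1.1). Equivalence with white noise [16] does not apply, because densities in $\mathcal F$ may vanish, and in (1.1) may be unbounded. The closest analogue of (1.1) that we know is channel dispersion in information theory [18].

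We use three familiar ideas: Hall's martingale method, Pinsker's Gaussian prior, and the integration by parts which underlies the van Trees inequality [10]. Two further steps are needed. First, under a suitable prior, no estimator improves appreciably on a certain linear estimator *sample by sample*. Such a statement, unlike a bound on Bayes risk, survives conditioning the prior on a thin shell inside the boundary of $\mathcal F$. Second, whenever a density makes the variance of ISE abnormally large, a small correction in the spirit of Stein [19] lowers the error by much more than its standard deviation.

Section 2 gives a central limit theorem for linear estimators when the density varies with $n$. Section 3 decomposes the error of an arbitrary estimator and introduces the prior. In Section 4 we derive (1.1) and (1.2), together with a central limit theorem for minimax estimators on the torus. Three lemmas used there are proved in Section 5.

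## 2. CENTRAL LIMIT THEOREM FOR LINEAR ESTIMATORS OF A VARIABLE DENSITY

We always assume that one of the following holds.

*Case T:* $D$ is the torus and $s>p/4$.

*Case R:* $D=\mathbb R^p$, $p\le3$ and $s>p/2$.

A change of scale lets us treat the cases together. In Case T put $b=h$ and $L'=L$. In Case R put $b=(v/n^2)^{1/(4s+p)}$ and multiply every observation by $b/h$. This multiplies ISE by $(h/b)^p$ and changes $L$ to $L'=L(h/b)^{2s+p}$. Except in step (iv) of Section 4, $\mathcal F$ and $I_n$ now refer to the rescaled problem. Define
$$N=b^{-p},\quad \rho=N/n,\quad \sigma=v^{1/2}N^{1/2}/n,\quad R(t)=L't^{2s}+n^{-1}\!\int c^2(t\omega)\,dm,$$
and $R=R(b)=\min_tR(t)$. The standardised errors in (1.1) and (1.2) both become $(I_n-R)/\sigma$. We have $L'b^{2s}\sim(\kappa_1-\kappa_2)\rho$, and
$$\text{Case T: } b^{2s}\asymp\rho\asymp N^{-2s/p};\qquad \text{Case R: } b^{2s}=\sigma,\quad L'\asymp N^{1/2},\quad \rho\asymp N^{1/2-2s/p}.$$
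Inequalities below are asserted for large $n$, and constants $C$ do not depend on $n$ or $f$.

There is an $\eta\in(0,\frac14)$ such that, with $A=N^{1/4-\eta}$,
$$\rho\le N^{-1/2-\eta},\qquad \int_{|\omega|\le8/b}|\hat f|\,dm\le A,\qquad \|f\|^2\le2A\qquad(f\in\mathcal F). \tag{2.1}$$
Indeed $|\hat f|\le1$, so for $r\ge1$ the integral is at most $Cr^p+(L'\int_{r<|\omega|\le8/b}|\omega|^{-2s}dm)^{1/2}$. In Case T, $r=1$ gives $C(1+N^{1/2-s/p})\log N$. In Case R, $r=L'^{1/(2s+p)}$ gives $CN^{p/(4s+2p)}$. Both exponents are less than $\frac14$. Finally, $\|f\|^2\le A+L'b^{2s}$.

Let $H$ be the space of real functions in $L^2$ with spectrum in $\{|\omega|\le2/b\}$. Let $\Pi$ be the projection onto $H$, and let $\Pi_x\in H$ represent evaluation at $x$, so that $\|\Pi_x\|^2\le CN$. Operators on $H$ are extended by zero. Define $T_g$ on $H$ by $\langle u,T_gu'\rangle=\int guu'$, and put
$$P_n=n^{-1}\sum_{i=1}^n\Pi_{X_i},\quad \bar T=n^{-1}\sum_{i=1}^n\Pi_{X_i}\otimes\Pi_{X_i},\quad V_i=\Pi_{X_i}-\Pi f,\quad \nu_j=n^{-1}\sum_{i\le j}V_i,\quad \nu=\nu_n .$$
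The covariance operator of $V_i$ is $\Sigma=T_f-\Pi f\otimes\Pi f$. If $u\in H$, then $u^2$ has spectrum in $\{|\omega|\le4/b\}$ and Fourier transform bounded by $\|u\|^2$. Hence $0\le\Sigma\le T_f\le A$ for $f\in\mathcal F$.

A *multiplier* is a convolution operator with a real, even symbol. We use the same letter for the operator and its kernel. If $K_1,K_2$ have bounded symbols $k_1,k_2$ vanishing for $|\omega|>2/b$, then
$$\operatorname{tr}(K_1T_gK_2T_g)=\iint k_1(\omega)k_2(\omega')|\hat g(\omega-\omega')|^2\,dm\,dm. \tag{2.2}$$
For all $g\in L^2$ and all square integrable densities $f$, the Hilbert–Schmidt norms satisfy
$$\|T_g\|_{HS}^2\le CN\|g\|^2,\qquad E_f\|\bar T-T_f\|_{HS}^2\le CN^2/n=CN\rho. \tag{2.3}$$

For $g\in H$, a bounded operator $B$ and $j\le n$, we have
$$\operatorname{var}\langle g,\nu_j\rangle\le n^{-1}\!\int fg^2,\qquad \operatorname{var}\langle\nu_j,B\nu_j\rangle\le C\|B\|^2\sigma^2(\|f\|^2+\rho). \tag{2.4}$$
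To see the second bound, take $B$ symmetric. The off-diagonal terms form a degenerate $U$-statistic with variance at most $2n^{-2}\|B\|^2\operatorname{tr}T_f^2$, and the diagonal terms have variance at most $Cn^{-3}\|B\|^2N^2$. By (2.1) and (2.4), if $f\in\mathcal F$, $\|B\|\le CA$ and $\|g\|^2\le CA^2\rho$, then
$$\operatorname{var}\{\langle g,\nu_j\rangle+\langle\nu_j,B\nu_j\rangle\}\le CA^3\rho^2/N\le C\rho^2N^{-1/4}. \tag{2.5}$$
It also follows that $E\|\nu_j\|^4\le C\rho^2$.

Call a sequence of multipliers $K$ *regular* if the symbols satisfy $0\le k\le1$, $k=0$ for $|\omega|>2/b$, and $\sup_\omega|k(\omega)-c(b\omega)|\to0$. Suppose $K$ is regular, $f\in\mathcal F$ and $\|f\|=O(1)$. Then for integers $i,j\ge1$,
$$N^{-1}\operatorname{tr}(K^iT_fK^jT_f)=\kappa_{i+j}\|f\|^2+o(1). \tag{2.6}$$
This follows from (2.2), since $c$ is uniformly continuous and $\int_{|\omega|>\varepsilon/b}|\hat f|^2dm\le C\varepsilon^{-2s}\rho\to0$ for every $\varepsilon>0$.

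**THEOREM 1.** *Let $K$ be regular. Let $f\in\mathcal F$ and $\beta\in L^2$ be nonrandom and depend on $n$, with*
$$\|\beta\|^2=O(\rho),\qquad \|f\|\to a_1<\infty,\qquad \rho^{-1}\operatorname{var}_f\{(K\beta)(X_1)\}\to a_2<\infty .$$
*Put $J=\|K\nu-\beta\|^2$. Then $nN^{-1/2}(J-EJ)$ converges in distribution to the centred normal law with variance $2\kappa_4a_1^2+4a_2$. In particular, if $a_2=(\kappa_3-\kappa_4)a_1^2$, then $(J-EJ)/\sigma\to a_1Z$.*

*Proof.* We follow the method of [12]. Write
$$J=\|\beta\|^2+n^{-2}\sum_i\|KV_i\|^2+\sum_i\zeta_i,\qquad \zeta_i=2n^{-1}\langle KV_i,K\nu_{i-1}-\beta\rangle .$$
The second term has variance $O(n^{-3}N^2)=o(\sigma^2)$, and the $\zeta_i$ are martingale differences. With $S=K\Sigma K$, their conditional variances are
$$4n^{-2}\langle K\nu_{i-1}-\beta,\ S(K\nu_{i-1}-\beta)\rangle .$$
By (2.5), these sum to
$$2(n-1)n^{-3}\operatorname{tr}S^2+4n^{-1}\langle\beta,S\beta\rangle+o_p(\rho/n).$$
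Here $\langle\beta,S\beta\rangle=\operatorname{var}_f\{(K\beta)(X_1)\}$ and $\|S-KT_fK\|_{HS}\le\|f\|^2$. By (2.6), the sum is therefore $Nn^{-2}\{2\kappa_4a_1^2+4a_2+o_p(1)\}$. Moreover,
$$\sum_iE\zeta_i^4\le Cn^{-4}NA\sum_iE\|K\nu_{i-1}-\beta\|^4\le Cn^{-3}NA\rho^2\le CA\rho\,\sigma^4=o(\sigma^4).$$
Thus the normalised conditional variance tends in probability to a constant, and Lyapunov's condition holds. The martingale central limit theorem [13, Corollary 3.1] gives the result. ∎

We shall also need the exact formula
$$EJ=\|\beta\|^2+n^{-1}\int k^2\,dm-n^{-1}\|Kf\|^2. \tag{2.7}$$

## 3. A DECOMPOSITION OF THE ERROR OF AN ARBITRARY ESTIMATOR

Let $f_n^\circ$ be a reference estimator, with error $e=f_n^\circ-f$. Any other estimator can be written as $f_n=f_n^\circ+\Delta u$, where $\Delta=\|f_n-f_n^\circ\|$ and $u$ is a unit vector depending only on the sample. Then
$$I_n=\|e\|^2+2\Delta\langle u,e\rangle+\Delta^2\ \ge\ \|e\|^2-\langle u,e\rangle^2. \tag{3.1}$$
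Theorem 1 will describe $\|e\|^2$. We therefore need a prior under which $\langle u,e\rangle^2$ is negligible for every data-dependent direction $u$.

In Case T let $\psi=\chi=1$. In Case R fix real functions $\psi,\chi\in C_c^\infty$ with $\|\psi\|=1$, $0\le\chi\le1$ and $\chi\psi=\psi$. Constants may depend on these functions. Put $\phi=\psi^2$ and $\langle\omega\rangle=\max(1,|\omega|)$. For a bandwidth $d\in[b/2,2b]$, to be chosen later, let $K$ and $\Gamma$ be the multipliers with symbols
$$k(\omega)=(1-d^s\langle\omega\rangle^s)_+,\qquad \gamma=\frac{k}{4n(1-k)} . \tag{3.2}$$
Note that $K$ is regular if $d\sim b$.

Let $W$ be white noise on $D$. Then $G=\Gamma^{1/2}W$ is a smooth stationary Gaussian field with spectral measure $\gamma\,dm$. Define a random density by
$$f=r^2/z,\qquad r=\psi+\chi G,\qquad z=\|r\|^2 . \tag{3.3}$$
Given $W$, the sample is drawn from $f$. Our reference estimator is $f_n^\circ=\phi+K(P_n-\phi)$, for which
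$$e=K\nu-\beta,\qquad \beta=(1-K)(f-\phi). \tag{3.4}$$

## 4. LIMIT THEOREMS FOR MINIMAX INTEGRATED SQUARE ERROR

Let $Y$ be given by (1.3) in Case R, and put $Y=Z$ in Case T.

**(i) A bound for all estimators.** In this step we use the notation (3.2)–(3.4). The first lemma describes a typical density drawn from the prior.

**LEMMA 1.** *Put $Q=d^{2s}|2\psi G|_s^2$. Then $EQ$ is continuous in $d$, and $EQ\sim(\kappa_1-\kappa_2)/(nd^p)$ uniformly in $d\in[b/2,2b]$. If $d\sim b$, then:*

(a) *$\liminf P(|Q-EQ|\le\varepsilon\sigma)>0$ for every $\varepsilon>0$;*

(b) *$d^{2s}|f|_s^2=Q+\sigma|\phi|_s^2+o_p(\sigma)$ and $\|\beta\|^2=Q+o_p(\sigma)$;*

(c) *$\|\beta-2\psi(1-K)G\|^2=o_p(\sigma)$;*

(d) *$z\to1$, $\|f-\phi\|\to0$ and $\rho^{-1}\operatorname{var}_f\{(K\beta)(X_1)\}\to(\kappa_3-\kappa_4)\|\phi\|^2$ in probability.*

The second lemma controls the last term in (3.1).

**LEMMA 2.** *If $d\sim b$, then uniformly over measurable maps $u$ from the sample to the unit ball of $L^2$,*
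$$E\big[\langle u,\ K\nu-2\psi(1-K)G\rangle^2\,\mathbf 1\{|z-1|\le\tfrac14\}\big]=o(\sigma).$$

Fix $\varepsilon>0$. By the first part of Lemma 1 and the intermediate value theorem, there is a $d\sim b$ with
$$EQ=L'd^{2s}-\sigma(|\phi|_s^2+2\varepsilon). \tag{4.1}$$
Choose $\delta_n\to0$ so slowly that, with probability tending to one, the remainders in (b) and (c) are at most $\delta_n\sigma$ in absolute value, and the quantities in (d) are within $\delta_n$ of their limits. Let $\mathcal G$ be the intersection of this event with $\{|Q-EQ|\le\varepsilon\sigma\}$. By (a), $P(\mathcal G)$ is bounded away from zero.

On $\mathcal G$, (b) and (4.1) show that $f\in\mathcal F$. Since $\int k^2dm=\int c^2(d\omega)\,dm+O(1)$, formula (2.7) gives
$$\big|E_f\|e\|^2-R(d)+\sigma|\phi|_s^2\big|\le4\varepsilon\sigma\qquad\text{on }\mathcal G .$$
Always $R(d)\ge R$. In Case T we also have $R(d)=R+o(\sigma)$. Indeed,
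$$R'(t)=2st^{2s-1}\Big\{L-n^{-1}\int|\omega|^s(t^{-s}-|\omega|^s)_+\,dm\Big\}.$$
The expression in braces is monotone in $t$, vanishes at $b$, and equals $L-d^{-2s}EQ=2\varepsilon\sigma d^{-2s}$ at $d$. Hence $R(d)-R\le C\sigma|d/b-1|$.

Now condition the prior on $\mathcal G$. Theorem 1 applies to every sequence of densities arising on $\mathcal G$. Lemma 2 and (c) give $\sup_uE(\langle u,e\rangle^2\mid\mathcal G)=o(\sigma)$. Let $\varepsilon$ tend to zero sufficiently slowly. We obtain reference estimators $f_n^\circ$ and priors $\pi_n$, carried by sets $\mathcal F_n\subset\mathcal F$, such that uniformly in $f\in\mathcal F_n$,
$$(\|e\|^2-E_f\|e\|^2)/\sigma\to\|\phi\|Z\ \text{ in distribution},\qquad E_f\|e\|^2\ge R-\sigma|\phi|_s^2-o(\sigma). \tag{4.2}$$
In Case T the second relation is an equality. Furthermore,
$$\sup_u\int E_f\langle u,e\rangle^2\,\pi_n(df)=o(\sigma). \tag{4.3}$$

By (3.1), (4.2) and (4.3), every sequence of estimators satisfies
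$$\limsup_n\ \inf_{f\in\mathcal F}P_f(I_n\le R+x\sigma)\le\Phi\big\{(x+|\phi|_s^2)/\|\phi\|\big\}.$$
In Case R, any density with finite $|\cdot|_s$ can be approximated in the norm $\|\cdot\|+|\cdot|_s$ by densities $\psi^2$ of the permitted form. To do so, mollify and truncate to obtain a nonnegative $g\in C_c^\infty$. Then normalise $\chi_1(g+\delta)^{1/2}$, where $\chi_1\in C_c^\infty$ equals one on the support of $g$, and let $\delta\downarrow0$. Also, $Y\le x$ if and only if $Z\le\inf_\phi(x+|\phi|_s^2)/\|\phi\|$. Therefore, in both cases,
$$\limsup_n\ \sup_{f_n}\ \inf_{f\in\mathcal F}P_f(I_n\le R+x\sigma)\le P(Y\le x). \tag{4.4}$$

**(ii) A reweighted kernel estimator.** In this step and the next, let $K$ be the regular multiplier with symbol
$$k(\omega)=1\quad\text{for }|\omega|\le b^{-1/2},\qquad k(\omega)=c(b\omega)\quad\text{otherwise}.$$
Put $M=K(1-K)$, $\lambda=N^{-1/2}\log N$, $w_n=MP_n$, and
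$$U_n=n^{-1}\sum_iw_n^2(X_i)-n^{-3}\sum_{i,j}K(X_i-X_j)M(X_i-X_j).$$
Our estimator is
$$f_n^*(x)=n^{-1}\sum_{i=1}^n\{1+\lambda\operatorname{sgn}(U_n)\,w_n(X_i)\}\,K(x-X_i). \tag{4.5}$$

To describe its error, put $\beta=(1-K)f$ and $w=K\beta=Mf$. Let $J=\|K\nu-\beta\|^2$, which is the ISE of the unweighted estimator $KP_n$. Define
$$U(f)=\int fw^2-n^{-1}\operatorname{tr}(K^2T_fMT_f),\qquad \ell(f)=\int_{|\omega|\le b^{-1/2}}|\omega|^{2s}|\hat f|^2\,dm .$$

**LEMMA 3.** *For every sequence of densities $f\in\mathcal F$,*
$$\|f_n^*-f\|^2=J-2\lambda|U(f)|+o_p(\sigma).$$

We have $\|\beta\|^2\le b^{2s}\{L'-\ell(f)\}$ and
$$\int\{k^2(\omega)-c^2(b\omega)\}\,dm\le Cb^{s/2}N^{1/2}.$$
Hence (2.7) gives $EJ\le R-b^{2s}\ell(f)+o(\sigma)$. By Lemma 3,
$$\frac{\|f_n^*-f\|^2-R}{\sigma}\le\frac{J-EJ}{\sigma}-\Theta(f)+o_p(1),\qquad \Theta(f)=\frac{b^{2s}}{\sigma}\ell(f)+\frac{2|U(f)|\log N}{v^{1/2}\rho}. \tag{4.6}$$
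Recall that $b^{2s}/\sigma$ equals one in Case R and tends to infinity in Case T.

**(iii) The estimator attains the bound.** Take any sequence of densities $f\in\mathcal F$. In both cases,
$$\int_{|\omega|>b^{-1/2}}|\hat f|^2\,dm\le L'b^s\to0. \tag{4.7}$$
Thus $\|f\|^2\le C+\ell(f)$, and in Case T, $1\le\|f\|^2\le1+\ell(f)+o(1)$. By (2.3), $\int fw^2\le|U(f)|+C\rho\|f\|^2$. It now follows from (2.4) that
$$\operatorname{var}(J/\sigma)\le C\{1+\Theta(f)\}.$$
Along any subsequence on which $\Theta(f)\to\infty$, Chebyshev's inequality shows that the right side of (4.6) tends to $-\infty$ in probability.

Consider next a subsequence on which $\Theta(f)$ is bounded. Then $U(f)=o(\rho)$. Passing to a further subsequence, we may suppose that $\ell(f)\to l$ and $\|f\|\to a_1$, with both limits finite. By (2.6),
$$\rho^{-1}\int fw^2\to(\kappa_3-\kappa_4)a_1^2 .$$
The spectrum of $w$ lies in $\{|\omega|>b^{-1/2}\}$, so (4.7) gives $\langle f,w\rangle^2=o(\rho)$. Theorem 1 therefore yields $(J-EJ)/\sigma\to a_1Z$. Since $\Theta\ge\ell$, the lower limit of $P_f(\|f_n^*-f\|^2\le R+x\sigma)$ along this subsequence is at least $P(a_1Z-l<x)$.

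In Case T, $l=0$ and $a_1=1$. In Case R we claim that
$$a_1\le\mathcal N\,l^{\,p/(4s+2p)}. \tag{4.8}$$
Let $\varphi$ be a density whose Fourier transform has compact support, and put $\varphi_\varepsilon=\varepsilon^{-p}\varphi(\cdot/\varepsilon)$. For large $n$, the density $f*\varphi_\varepsilon$ satisfies $|f*\varphi_\varepsilon|_s^2\le\ell(f)$. Its norm is therefore at most $\mathcal N\ell(f)^{p/(4s+2p)}$. By (4.7), for every $t>0$,
$$\limsup_n\|f-f*\varphi_\varepsilon\|^2\le\int_{|\omega|\le t}|1-\hat\varphi(\varepsilon\omega)|^2dm+4t^{-2s}l .$$
Letting $\varepsilon\to0$ and then $t\to\infty$ proves (4.8).

In Case R, $Y=\sup_{y\ge0}\{\mathcal Ny^{p/(4s+2p)}Z_+-y\}$. Hence $a_1Z-l\le Y$ in both cases. The sequence of densities was arbitrary, so
$$\liminf_n\ \inf_{f\in\mathcal F}P_f(\|f_n^*-f\|^2\le R+x\sigma)\ge P(Y<x). \tag{4.9}$$

**(iv) Conclusions.** We return to the original scale, and write $f_n^*$ for the estimator (4.5) transformed back. It depends on $s$ and $L$, but not on $x$. Combining (4.4) and (4.9) proves the two main theorems.

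**THEOREM 2.** *Let $D$ be the $p$-dimensional torus, $s>p/4$ and $L>0$. For every real $x$,*
$$\lim_{n\to\infty}\ \sup_{f_n}\ \inf_{f\in\mathcal F}P_f\Big\{\int(f_n-f)^2\le R_n+x\sigma_n\Big\}=\Phi(x).$$
*The same limit holds with the supremum omitted and $f_n=f_n^*$.*

**THEOREM 3.** *Let $D=\mathbb R^p$, $p\le3$, $s>p/2$ and $L>0$. For every $x\ne0$,*
$$\lim_{n\to\infty}\ \sup_{f_n}\ \inf_{f\in\mathcal F}P_f\Big\{\int(f_n-f)^2\le R_n+x\tau_n\Big\}=P\Big\{\frac{4s+p}{p}\Big(\frac{p\,\mathcal NZ_+}{4s+2p}\Big)^{(4s+2p)/(4s+p)}\le x\Big\}.$$
*The same limit holds with the supremum omitted and $f_n=f_n^*$.*

These theorems determine the smallest confidence ball of nonrandom radius which has coverage $1-\alpha$ throughout $\mathcal F$, for any fixed $\alpha\in(0,1)$. On the torus its squared radius is
$$R_n+\sigma_n\{\Phi^{-1}(1-\alpha)+o(1)\}.$$
On $\mathbb R^p$ it is $R_n+\tau_n\{y_\alpha+o(1)\}$, where $y_\alpha$ is the $(1-\alpha)$-quantile of $Y$.

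The centring constant $R_n$ may be replaced in both theorems by the exact minimax MISE. That quantity is at most $R_n$. For the reverse inequality, up to $o(\sigma_n)$ or $o(\tau_n)$ respectively, take expectations in (3.1) and use (4.2) and (4.3). In Case R, $|\phi|_s$ can be made arbitrarily small by dilation.

On the torus, step (i) also shows that normal fluctuations are forced on any estimator which is optimal for MISE.

**THEOREM 4.** *Assume the conditions of Theorem 2. Let $f_n$ be any estimators with $\sup_{\mathcal F}E_f(I_n)\le R_n+o(\sigma_n)$, for example exactly minimax ones. Then there is a sequence of densities in $\mathcal F$ along which $E(I_n)=R_n+o(\sigma_n)$ and*
$$\{I_n-E(I_n)\}/\sigma_n\to Z\qquad\text{in distribution}.$$

*Proof.* The identity in (3.1) gives $\frac12\Delta^2\le I_n-\|e\|^2+2\langle u,e\rangle^2$. Averaging under $\pi_n$ and using (4.2) and (4.3), we find that $\Delta^2$ has mean $o(\sigma_n)$. By (3.1) again, so does $|I_n-\|e\|^2|$. Choose $f\in\mathcal F_n$ with $E_f|I_n-\|e\|^2|=o(\sigma_n)$, and apply (4.2), whose second relation is an equality in this case. ∎

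Pinsker's estimator attains neither of the bounds in Theorems 2 and 3. On the torus, fix a large $\omega\in2\pi\mathbb Z^p$ and take $f(x)=1+a\cos(\omega\cdot x)$, with $a$ chosen so that $|f|_s^2=L$. The MISE is $R_n+O(n^{-1})$. Theorem 1 applies with $a_1^2=1+a^2/2$ and $a_2=(\kappa_1-\kappa_2)(1-a^2/2)$. As $|\omega|\to\infty$, the limiting variance approaches
$$2\kappa_4+4(\kappa_1-\kappa_2)>2\kappa_4+4(\kappa_3-\kappa_4)=v .$$
For $p=s=1$ the ratio of the two sides is $16/9$.

On $\mathbb R^p$, take a fixed density with compact spectrum and $|f|_s^2=L$. The MISE is again $R_n+O(n^{-1})$. The proof of Theorem 1 uses only (2.1) and $L'b^{2s}=O(\rho)$, and these also hold without rescaling. Hence $(I_n-R_n)/\sigma_n$ has a nondegenerate normal limit, whereas $\tau_n=o(\sigma_n)$.

The conditions on $s$ enter chiefly through (2.1). The condition $p\le3$ is used in Section 5, to make relative errors of order $b^2$ negligible beside $N^{-1/2}$. We make no claim outside these ranges, or for unknown $s$ and $L$.

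## 5. PROOFS OF LEMMAS

*Proof of Lemma 1.* Put $\mu=n^{-1}b^{-s}$ and $\gamma_0=EG^2(0)=\int\gamma\,dm$. Since $\gamma\le(4nd^s\langle\omega\rangle^s)^{-1}$ and $\gamma=0$ for $|\omega|>1/d$,
$$\sup\gamma\le C\mu,\qquad \gamma_0\le C(\mu+\rho)\log N .$$
In Case T, $\mu\asymp N^{-1-s/p}$. In Case R, $\mu\asymp N^{-1/2-s/p}$. In both cases $n^{-1}\le Cb^{2s+p/2}$, so $\mu^2\le C\rho N^{-3/2}$. Together with (2.1), these facts give
$$\mu=o(N^{-1}),\qquad \gamma_0=o(N^{-1/2}),\qquad \mu\gamma_0=o(\rho/N). \tag{5.1}$$
Since $z-1=2\langle\psi,G\rangle+\|\chi G\|^2$,
$$E(z-1)^2\le C(\mu+\gamma_0^2)=o(N^{-1}). \tag{5.2}$$

Write $\|g\|_{(q)}^2=\int\langle\omega\rangle^{2q}|\hat g|^2dm$. For a stationary field $F$ with spectral measure $\varsigma$, and a smooth function $g$ of compact support,
$$E|\widehat{gF}(\omega)|^2=\int|\hat g(\omega-\omega')|^2\,\varsigma(d\omega'). \tag{5.3}$$
The field $G^2$ has spectral measure $\gamma_0^2\delta_0+2(\gamma*\gamma)\,dm$. For $q=s$ and $q=2s$ we have $b^{2q}\int\langle\omega\rangle^{2q}\gamma\,dm\le C\rho$. Using $\langle\omega+\omega'\rangle\le\langle\omega\rangle+\langle\omega'\rangle$, we obtain for these $q$
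$$b^{2q}E\|\psi G\|_{(q)}^2\le C\rho,\qquad b^{2q}E\|\chi^2G^2\|_{(q)}^2\le C\gamma_0\rho . \tag{5.4}$$
Now write
$$f=\phi+2\psi G+\xi,\qquad \xi=(z^{-1}-1)(\phi+2\psi G)+z^{-1}\chi^2G^2 .$$
By (5.1), (5.2), (5.4) and the bound $b^{2s}\le C\rho$,
$$d^{2s}\|\xi\|_{(s)}^2=o_p(\sigma). \tag{5.5}$$

By (5.3),
$$EQ=4\iint|d\omega|^{2s}|\hat\psi(\omega-\omega')|^2\gamma(\omega')\,dm\,dm ,$$
which is continuous in $d$. For every $\varepsilon>0$,
$$\big||\omega|^{2s}-|\omega'|^{2s}\big|\le\varepsilon|\omega'|^{2s}+C_\varepsilon|\omega-\omega'|^{2s}.$$
Since $d^{2s}\gamma_0=o(\rho)$ and $\|\psi\|=1$, it follows that $EQ\sim4\int|d\omega|^{2s}\gamma\,dm\sim(\kappa_1-\kappa_2)/(nd^p)$, uniformly in $d$.

(a) Multiplication by $\psi$ is bounded in the norm $\|\cdot\|_{(s)}$, and $d^{2s}\langle\omega\rangle^{2s}\gamma\le1/n$. Hence $Q=\sum\lambda_jZ_j^2$, with independent standard normal $Z_j$ and $0\le\lambda_j\le C/n=o(\sigma)$. Moreover $\operatorname{var}Q\le Cn^{-1}EQ\le C\sigma^2$. Thus $(Q-EQ)/\sigma$ is tight. By Lyapunov's theorem, each of its subsequential limits is centred normal, possibly degenerate. This proves (a).

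(b) Let $\langle\cdot,\cdot\rangle_s$ be the bilinear form belonging to $|\cdot|_s^2$, and let $\Lambda$ have symbol $|d\omega|^{2s}$. The variable
$$F=d^{2s}\langle\psi G,\chi^2G^2\rangle_s=\langle\psi G,\Lambda(\chi^2G^2)\rangle$$
is an odd polynomial functional of $W$, so it has mean zero. Its gradient with respect to $W$ is
$$\nabla F=\Gamma^{1/2}\{\psi\Lambda(\chi^2G^2)+2\chi^2G\,\Lambda(\psi G)\}.$$
Centred, jointly normal variables satisfy $E(Z_1^2Z_2^2)\le3EZ_1^2\,EZ_2^2$. Hence the Gaussian Poincaré inequality, (5.4) and (5.1) give
$$EF^2\le E\|\nabla F\|^2\le C\mu\gamma_0\rho=o(\sigma^2).$$

In Case T, $|\phi|_s=0$. In Case R, $d^{2s}\sim\sigma$ and $\langle\phi,\psi G\rangle_s$ is centred with variance $O(\mu)$. In both cases, therefore, $d^{2s}\langle\phi,\psi G\rangle_s=o_p(\sigma)$, and $d^{2s}\langle\phi,\xi\rangle_s=o_p(\sigma)$ by (5.5). Also $(z^{-1}-1)Q=o_p(\sigma)$ by (5.2). Together with the bound on $F$, these estimates show that $d^{2s}\langle\psi G,\xi\rangle_s=o_p(\sigma)$. Expanding the squares gives
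$$d^{2s}|f|_s^2=Q+\sigma|\phi|_s^2+o_p(\sigma),\qquad d^{2s}|f-\phi|_s^2=Q+o_p(\sigma).$$

It remains to compare $d^{2s}|f-\phi|_s^2$ with $\|\beta\|^2=\int(1-k)^2|\hat f-\hat\phi|^2dm$. The two weights agree on $1\le|\omega|\le1/d$. The region $|\omega|<1$ contributes nothing to the difference in Case T. In Case R it contributes at most $d^{2s}\|f-\phi\|^2=o_p(\sigma)$. The region $|\omega|>1/d$ contributes at most
$$2d^{2s}|\xi|_s^2+8\int(|d\omega|^{2s}-1)_+|\widehat{\psi G}|^2\,dm .$$

The last integral vanishes in Case T. In Case R, take its expectation by (5.3) and put $\zeta=\omega-\omega'$. The range $|\zeta|>1/(2d)$ is negligible because $\hat\psi$ decreases rapidly. For other $\zeta$, only the shell $1/d-|\zeta|\le|\omega'|\le1/d$ contributes. This shell has volume at most $C|\zeta|d^{1-p}$, and on it $\gamma\le C/n$ and $|d\omega|^{2s}-1\le Cd|\zeta|$. The expectation is therefore $O(\rho b^2)$, which is $o(\sigma)$ since $p\le3$. This proves (b).

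(c) Put $M=K(1-K)$. We first show that
$$E\|K(\psi G)-\psi KG\|^2+E\|M(\psi G)-\psi MG\|^2=o(\sigma). \tag{5.6}$$
Both terms vanish in Case T. In Case R each is at most
$$\iint\{k(\omega)-k(\omega')\}^2|\hat\psi(\omega-\omega')|^2\gamma(\omega')\,dm\,dm .$$
By the mean value theorem,
$$|k(\omega)-k(\omega')|\le Cd^s\langle\omega'\rangle^{s-1}(1+|\omega-\omega'|)^{s+2}.$$
The double integral is thus bounded by
$$Cn^{-1}d^s\int_{|\omega'|\le1/d}\langle\omega'\rangle^{s-2}d\omega'\le Cn^{-1}(1+Nb^2)\log N=o(\sigma).$$
This proves (5.6). Since $1-k\le d^s\langle\omega\rangle^s$, relations (5.5) and (5.6) give (c). They also give
$$\|K\beta-2\psi MG\|^2=o_p(\sigma). \tag{5.7}$$

(d) Fix $j>\max(p,4)$. Morrey's inequality on balls of radius $b$ gives
$$\|g\|_\infty^j\le CN\int(|g|^j+b^j|\nabla g|^j).$$
As $E|\nabla G(0)|^2\le Cb^{-2}\gamma_0$, we obtain $E\|\chi G\|_\infty^j\le CN\gamma_0^{j/2}\to0$. By (5.2), $z\to1$ in probability. Hence $f-\phi$, which is supported in a fixed compact set, tends to zero in probability both uniformly and in $L^2$.

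Since $\|K\beta\|^2=O_p(\rho)$, it now follows from (5.7) that
$$\int f(K\beta)^2=4\int\phi^2(MG)^2+o_p(\rho),\qquad \int fK\beta=2\langle\phi\psi,MG\rangle+o_p(\rho^{1/2}).$$
The field $2MG$ has spectral density $n^{-1}k^3(1-k)\le n^{-1}$. Consequently $\langle\phi\psi,MG\rangle=O_p(n^{-1/2})$. The quadratic form $4\int\phi^2(MG)^2$ has mean asymptotic to $(\kappa_3-\kappa_4)\|\phi\|^2\rho$ and, as in (a), variance $O(\rho/n)=o(\rho^2)$. This proves (d). ∎

*Proof of Lemma 2.* We identify the quantity to be bounded, up to a small error, with a derivative of the log posterior density.

The joint law of $W$ and the sample is $\prod_if(x_i)\,dx\,P(dW)$. Fix $x=(x_1,\dots,x_n)$, and with it $u=u(x)$. Put
$$a=2\{nK(1-K)\}^{1/2}(\psi u),\qquad g=\chi\,\Gamma^{1/2}a=\chi K(\psi u).$$
Then $\|a\|^2\le Cn$ and $\|g\|\le C$. Also $W(a)=4n\langle u,\psi(1-K)G\rangle$ almost surely. Define
$$S=2\sum_i\frac{g(x_i)}{r(x_i)}-\frac{2n\langle r,g\rangle}{z}-W(a).$$
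If $a=0$ then $S=0$. Otherwise write $W=W^\perp+\theta a$, where $\theta=W(a)/\|a\|^2$ is independent of $W^\perp$. For fixed $W^\perp$, the function $r$ is affine in $\theta$ with slope $g$. The joint density, as a function of $\theta$, is proportional to
$$\pi(\theta)=e^{-\theta^2\|a\|^2/2}\,z^{-n}\prod_ir^2(x_i).$$
With primes denoting derivatives in $\theta$, we have $S=\pi'/\pi$. Where $z\ge\frac12$ and $\pi>0$,
$$-S'=\|a\|^2+2\sum_i\frac{g^2(x_i)}{r^2(x_i)}+n\Big(\frac{2\|g\|^2}{z}-\frac{z'^2}{z^2}\Big)\le Cn+2\sum_i\frac{g^2(x_i)}{r^2(x_i)} .$$

Let $\vartheta$ be a fixed smooth function of $z$, with values in $[0,1]$, equal to one for $|z-1|\le\frac14$ and to zero for $|z-1|\ge\frac12$. Its derivative in $\theta$ satisfies $|\vartheta'|\le C$. On the support of $\vartheta$, the function $\pi$ is the square of a smooth, rapidly decreasing function. It either vanishes identically or has finitely many zeros. Hence every term is integrable in the identity
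$$0=\int(\vartheta^2\pi')'\,d\theta=\int\{\vartheta^2(S^2+S')+2\vartheta\vartheta'S\}\,\pi\,d\theta .$$
Use $2|\vartheta\vartheta'S|\le\frac12\vartheta^2S^2+2\vartheta'^2$, and then integrate over $W^\perp$ and $x$. This gives
$$E(\vartheta^2S^2)\le Cn+4E\Big\{\vartheta^2\sum_i\frac{g^2(X_i)}{r^2(X_i)}\Big\}. \tag{5.8}$$

For $y$ with $r(y)\ne0$, define $\delta_y\in L^2$ by
$$\delta_y(t)=K(t-y)\{\psi(t)\chi(y)/r(y)-1\}.$$
This function does not depend on $u$, and
$$g(y)/r(y)=(Ku)(y)+\langle u,\delta_y\rangle. \tag{5.9}$$
Note that $\psi(t)\chi(y)-r(y)=\chi(y)\{\psi(t)-\psi(y)-G(y)\}$. Therefore, when $z\ge\frac12$,
$$E_f\|\delta_{X_1}\|^2\le4\iint K^2(t-y)\{\psi(t)-\psi(y)\}^2\,dt\,dy+CN\|\chi G\|^2 .$$
The double integral vanishes in Case T. In Case R it is at most
$$\|\nabla\psi\|^2\int|t|^2K^2(t)\,dt=\|\nabla\psi\|^2\int|\nabla k|^2dm\le CNb^2 ,$$
because $2s+p>2$ makes $|\nabla c|^2$ integrable. Since $p\le3$ in that case, (5.1) yields
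$$E(\vartheta^2\|\delta_{X_1}\|^2)=o(N^{1/2}). \tag{5.10}$$

Next, $\sum_i(Ku)^2(X_i)\le n\|\bar T\|$ whatever the value of $u$. By (2.3),
$$E_f\|\bar T\|\le\|\phi\|_\infty+CN^{1/2}(\|f-\phi\|+\rho^{1/2}).$$
When $z\ge\frac12$ we have $\|f-\phi\|\le C(|z-1|+\|\psi G\|+\|\chi^2G^2\|)$, and the mean of this bound tends to zero. Hence $E(\vartheta^2\|\bar T\|)=o(N^{1/2})$. Combining this with (5.8)–(5.10), we obtain
$$E(\vartheta^2S^2)=o(nN^{1/2})\qquad\text{uniformly in }u. \tag{5.11}$$

Finally, put $\bar\delta=n^{-1}\sum_i(\delta_{X_i}-E_f\delta_{X_1})$. Since $\langle r,g\rangle/z=\int fg/r$, the definition of $S$ and (5.9) give
$$\langle u,\ K\nu-2\psi(1-K)G\rangle=\frac{S}{2n}-\langle u,\bar\delta\rangle .$$
By (5.10), $E(\vartheta^2\|\bar\delta\|^2)=o(N^{1/2}/n)=o(\sigma)$. The lemma follows from this and (5.11). ∎

*Proof of Lemma 3.* We use the notation of step (ii). First we show that
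$$\|\bar T-T_f\|=O_p(N^{-1/16}). \tag{5.12}$$
Let $\mathcal D$ be the kernel with symbol $\mathbf 1\{|\omega|\le4/b\}$, and put
$$\Xi=n^{-1}\sum_i\mathcal D(\cdot-X_i)-\mathcal D*f .$$
Then $\bar T-T_f=T_\Xi$, whose norm is at most $\|\Xi\|_\infty$. Rosenthal's inequality gives
$$E\,\Xi^{16}(x)\le C\big[\{n^{-1}\mathcal D^2*f(x)\}^8+n^{-15}\mathcal D^{16}*f(x)\big].$$
We have $\|\mathcal D\|_\infty\le CN$ and $\|\mathcal D\|^2\le CN$. Since $\mathcal D^2$ has spectrum in $\{|\omega|\le8/b\}$, (2.1) gives $\mathcal D^2*f\le CNA$. Consequently
$$E\int\Xi^{16}\le C\{(A\rho)^8+\rho^{15}\}\le CN^{-2}.$$
The function $\Xi^8$ has spectrum in $\{|\omega|\le32/b\}$, so $\|\Xi\|_\infty^{16}\le CN\int\Xi^{16}$. This proves (5.12).

Put $g=K\bar Tw_n$, so that $f_n^*=KP_n+\lambda\operatorname{sgn}(U_n)g$. Note that $w_n=w+M\nu$, and that $\|w\|^2$ and $E\|\nu\|^2$ are $O(\rho)$. By (5.12), $\|g\|^2=O_p(A^2\rho)$. Furthermore,
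$$\langle f-KP_n,g\rangle=\langle w-K^2\nu,\ \bar T(w+M\nu)\rangle,$$
$$U_n=\langle w+M\nu,\ \bar T(w+M\nu)\rangle-n^{-1}\operatorname{tr}(K\bar TM\bar T).$$

Replace $\bar T$ by $T_f$ in these expressions. By (5.12), the inner products change by $O_p(\rho N^{-1/16})$. By (2.1) and (2.3), the trace term changes by $O_p\{\rho(A\rho)^{1/2}\}=O_p(\rho N^{-1/8})$. By (2.5), the resulting inner products lie within $O_p(\rho N^{-1/8})$ of their means, which are respectively
$$\int fw^2-n^{-1}\operatorname{tr}(K^2T_fM\Sigma)\qquad\text{and}\qquad\int fw^2+n^{-1}\operatorname{tr}(MT_fM\Sigma).$$
Replacing $\Sigma$ by $T_f$ changes each mean by at most $A\|f\|^2/n=O(\rho N^{-1/2})$. Since $K=M+K^2$, we conclude that
$$\langle f-KP_n,g\rangle=U(f)+O_p(\rho N^{-1/16}),\qquad U_n=U(f)+O_p(\rho N^{-1/16}).$$
Hence $\operatorname{sgn}(U_n)\langle f-KP_n,g\rangle=|U(f)|+O_p(\rho N^{-1/16})$, and so
$$\|f_n^*-f\|^2=J-2\lambda|U(f)|+O_p(\lambda\rho N^{-1/16}+\lambda^2A^2\rho).$$
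The remainder is $\sigma\,O_p(N^{-1/16}\log N+N^{-2\eta}\log^2N)=o_p(\sigma)$. ∎
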